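# A Short Proof of the Minimax Regret for Reinforcement Learning with Delayed Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Jamieson (2026) showed that the minimax regret of tabular reinforcement learning with observation delays of at most $D$ steps is $H\sqrt{DSAK}$ up to logarithmic factors. We give shorter proofs of their upper and lower bounds. The upper bounds, with the same logarithmic and lower-order terms, follow from a one-step inequality for a single potential function. The lower bound follows from a second-moment calculation for a random linear code. It needs no moment matching or polynomial approximation, and it improves the original bound by a factor of order $\sqrt{\log D}$.

## 1 Introduction

An agent whose observations arrive late must commit to several actions before it sees their effects. Delays of up to $D$ steps give it exponentially many action sequences to compare. Lee and Jamieson (2026) proved that the statistical price is only about $\sqrt D$. With $S$ states, $A$ actions and $K$ episodes of length $H$, they obtained regret $\tilde O(H\sqrt{DSAK})$ and a lower bound that matches it up to logarithms.

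Both proofs are long. Their upper bound passes through several variance comparisons and two auxiliary value recursions. Their lower bound rests on the hardness of estimating an $\ell_1$-norm, which requires priors from best polynomial approximation and an orthogonal expansion of the likelihood.

Our contributions are as follows.

- We index the augmented MDP by observations instead of clock time, which removes the waiting counters and hazard rates.
- We prove both upper bounds with one potential function and one stopping argument. The proof also covers the original algorithm, MVP-Delayed.
- We prove a lower bound with no logarithmic loss. The hard MDP encodes the agent's actions with a linear code, and the learner must distinguish this code from one of its cosets.

The only results we import are the three standard concentration inequalities in Appendix D.

### 1.1 Related Work

**MDPs with delayed observations.** State augmentation appears in Katsikopoulos and Engelbrecht (2003), and Chen et al. (2023) used it to prove regret bounds. The closest work is Lee and Jamieson (2026). We keep their idea of sharing estimates across augmented states and their use of the smaller of two confidence parameters. Our hard instance keeps their countdown chains, nearly uniform entry distributions and single planted arm, together with the tree of Domingues et al. (2021). The linear code is the new ingredient.

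**RL under tabular MDPs.** The update rule, and the use of its monotonicity to prove optimism, are due to Zhang, Ji and Du (2021). Squared-value telescoping, a free parameter that separates variances from counts, and the truncation of count terms all appear in Lee and Oh (2025). Lee and Jamieson use both of our quadratic terms, in separate lemmas. For comparing means through Hellinger distance, see Wang, Kallus and Sun (2024). Our upper bound is a shorter combination of these ideas.

**Random codes.** A large random code seen through noise resembles a uniformly random word. This is the soft-covering principle of Wyner (1975); see also Cuff (2015). Our code is a form of Toeplitz hashing (Mansour, Nisan and Tiwari, 1993), and the second-moment calculation is in the style of the leftover hash lemma (Impagliazzo, Levin and Luby, 1989).

## 2 Preliminaries

### 2.1 Notations

We write $[m:n]=\{m,\dots,n\}$, $[n]=[1:n]$, $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$. For a distribution $p$ and a function $f$ on a finite set, $pf$ is the mean and $\sigma_p(f)$ is the standard deviation. The length of a sequence $q$ is $|q|$.

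### 2.2 Markov Decision Process

An MDP has $S$ states, $A\ge2$ actions, horizon $H$, a known reward $r(s,a)\in[0,1]$ and an unknown time-homogeneous kernel $P(s,a)$. The branching factor $B\le S$ is a known bound on the support size of every $P(s,a)$. The supports themselves are unknown.

## 3 Problem Setting

A stochastic delayed MDP (SDMDP) also has a known maximum delay $D\ge1$ and distributions $P_{\rm delay}(s,a)$ on $[-1:\Delta_{\max}]$. After action $a_h$, the environment independently draws $s_{h+1}\sim P(s_h,a_h)$ and $\Delta_h\sim P_{\rm delay}(s_h,a_h)$. The delays are
$$D_0=0,\qquad D_h=(D_{h-1}+\Delta_h)^+\wedge D .$$
The state $s_{h+1}$ reaches the agent at the start of time $h+1+D_h$, so states arrive in order. The whole trajectory is revealed after the episode, including the $\Delta_h$ when $P_{\rm delay}$ is unknown. A constant delayed MDP (CDMDP) is the case $\Delta_h\equiv D$, in which $D_h=D$ for all $h\ge1$.

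A policy chooses each action from the states that have arrived, their arrival times and its own past actions. Let $V^\pi$ be its expected total reward and let $V^*=\max_\pi V^\pi$. For arbitrary initial states $s_1^k$, the regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V^*(s_1^k)-V^{\pi^k}(s_1^k)\big).$$

## 4 Algorithm

### 4.1 Augmented Markov Decision Process

Between two arrivals, the agent learns only that it is still waiting. It can therefore decide at each arrival what to play until the next one. This gives a fully observed MDP, whose states we call *nodes* and whose state-action pairs we call *moves*. There are two kinds of nodes.

1. At $(h,s,q)$, where $q$ is a sequence of at most $D$ actions, the agent chooses a *plan* $w$ of $D+1$ actions that begins with $q$. It draws $\Delta\sim P_{\rm delay}(s,w_1)$ and moves to $(h,s,w_1,q')$, where $q'=(w_2,\dots,w_{1+D'})$ and $D'=(|q|+\Delta)^+\wedge D$.
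2. At $(h,s,a,q')$ there is one move. The agent collects $r(s,a)$, draws $s'\sim P(s,a)$ and moves to $(h+1,s',q')$.

An episode starts at $(1,s_1,\emptyset)$ and ends when $h=H+1$.

**Lemma 1.** *Every deterministic Markov policy of the augmented MDP can be executed in the SDMDP with the same value. The two optimal values are equal.*

*Proof.* Extend every episode by dummy actions after time $H$. When $s_h$ arrives, the actions $q=(a_h,\dots,a_{h-1+D_{h-1}})$ have already been taken. To execute an augmented policy, look up its plan $w$ at $(h,s_h,q)$ and play $w_{|q|+1},w_{|q|+2},\dots$ until $s_{h+1}$ arrives. Then
$$(a_h,\dots,a_{h+D_h})=(w_1,\dots,w_{1+D_h}),$$
so the rewards and transitions are those listed above.

Conversely, fix a deterministic SDMDP policy. The history $(s_1,\dots,s_h,D_0,\dots,D_{h-1})$ determines what it plays at times $h,\dots,h+D$ for as long as $s_{h+1}$ has not arrived. These actions form a plan that begins with $q$ and satisfies the same identity. The policy is thus a history-dependent policy of the augmented MDP, and its value is at most the augmented optimum. ∎

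The executed policy depends only on the time, the latest observed state, the unresolved actions and the time since the last arrival. It therefore lies in the policy class of Lee and Jamieson, and our definition of regret agrees with theirs.

### 4.2 Algorithm

Each move $e$ has a reward $r_e$ and draws an outcome from one distribution, its *source* $z=z(e)$. The outcome determines the next node. The sources are the distributions $P(s,a)$, with support bound $B_z=B$, and $P_{\rm delay}(s,a)$, with $B_z=\Delta_{\max}+2$.

Once a move is fixed, we regard any function on nodes as a function of the outcome. We write $p$ for the law of the source, $N$ for the number of its samples from earlier episodes and $\hat p$ for their empirical law. We abbreviate $\sigma=\sigma_p$ and $\hat\sigma=\sigma_{\hat p}$.

There are at most $M=2HS(D+1)A^{D+1}$ moves. Given $\delta\in(0,1)$, set
$$\alpha_e=\log\frac{16MKH}{\delta},\qquad \beta_z=B_z\log(1+KH)+\log\frac{8SAKH}{\delta}.\tag{1}$$

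**Algorithm 1.** Fix absolute constants $c_1\ge2$ and $c_2\ge6$, and let $\ell_e=\alpha_e\wedge\beta_{z(e)}$. Before each episode, set $V=0$ at terminal nodes and compute backward
$$Q(e)=H\wedge\Big(r_e+\hat pV+c_1\hat\sigma(V)\sqrt{\ell_e/N}+c_2H\ell_e/N\Big),\qquad V(x)=\max_{e\text{ at }x}Q(e).\tag{2}$$
For a known source, use $Q(e)=H\wedge(r_e+pV)$. For an unknown source with $N\le1$, use $Q(e)=H$. Play the greedy policy.

## 5 Theoretical Guarantees

Let $\iota=\log(HSAK/\delta)$.

**Theorem 1.** *If $P_{\rm delay}$ is known, then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)=O\big(H\sqrt{(D\wedge B)SAK}\,\iota+HBSA\,\iota^2\big).$$

**Theorem 2.** *If $P_{\rm delay}$ is unknown, then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)=O\big(H\sqrt{(D\wedge B)SAK}\,\iota+H\sqrt{\Delta_{\max}SAK}\,\iota+H(B+\Delta_{\max})SA\,\iota^2\big).$$

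**Discussion of Theorems 1 and 2.** These are the two upper bounds of Lee and Jamieson, term for term. Algorithm 1 differs from their MVP-Delayed in its augmentation and constants. Appendix B derives the same bounds for MVP-Delayed itself, with one correction to its pseudocode where delays are clipped at zero. Both algorithms take time exponential in $D$.

## 6 Regret Lower Bound

**Theorem 3.** *Let $\tilde D=\min\{D,\frac H4,\frac B2,\frac S4-1\}$. Suppose that $\tilde D\ge384$, $H\ge8+4\log_AS$ and $K\ge\tilde DSA/24$. For every algorithm there is a CDMDP with $S$ states, $A$ actions, horizon $H$, delay $D$ and branching factor at most $B$ on which*
$$\mathbb E\,\mathrm{Reg}(K)\ge\frac{H\sqrt{\tilde DSAK}}{2200}.$$

Lee and Jamieson obtain $\Omega\big(H\sqrt{\tilde DSAK/\log\tilde D}\big)$ for $\tilde D$ above an absolute constant, under the same condition on $H$ and for $K\ge\frac1{24}\tilde DSA\log\tilde D$. Theorem 3 implies their result.

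In both constructions, each of $\Theta(SA)$ arms hides a vector $\theta$ of dimension $\Theta(\tilde D)$. The agent gains by playing a sign vector correlated with $\theta$. In their instance every sign vector can be played, so an arm's value is a weighted $\ell_1$-norm. Hiding that norm is what calls for moment matching.

In our instance only codewords can be played. The good arm hides a random codeword, and every other arm hides a random element of a distant coset. The proof is in Appendix C.

## 7 Generalization to MDPs with Shared Sources

### 7.1 Model and Theoretical Guarantee

The upper bounds use only the following properties, which are a variant of Lee and Jamieson's partially known dynamics.

**Definition 1.** An *MDP with shared sources* is a finite acyclic MDP with known nonnegative rewards that sum to at most $H$ along every path. Each move draws a fresh outcome from its source, and the next node is a known function of the move and the outcome.

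The unknown sources form a nonempty set $\mathcal Z$, and each $z\in\mathcal Z$ has support size at most $B_z$. Before episode $k$, the learner holds the first $N_k(z)$ terms of an i.i.d. sequence from $z$. The increment $N_{k+1}(z)-N_k(z)$ is at least the number of uses of $z$ in episode $k$, and $N_{K+1}(z)\le KH$.

**Theorem 4.** *Run Algorithm 1 on an MDP with shared sources, with any parameters that satisfy*
$$\sum_{e:\,z(e)\in\mathcal Z}\exp(-\alpha_e)\le\frac{\delta}{16KH},\qquad\sum_{z\in\mathcal Z}(1+KH)^{B_z}\exp(-\beta_z)\le\frac{\delta}{4KH}.\tag{3}$$
*Let $\ell_z=\max_{e:z(e)=z}\ell_e$ and $L=\log(1+KH)$. With probability at least $1-\delta$,*
$$\mathrm{Reg}(K)=O\Big(H\sqrt{KL\textstyle\sum_{z\in\mathcal Z}\ell_z}+HL\sum_{z\in\mathcal Z}\beta_z\Big).$$

The proof is in Appendix A.

### 7.2 Application to SDMDPs

*Proof of Theorems 1 and 2.* The augmented MDP satisfies Definition 1, and the parameters (1) satisfy (3). We have $L\le\iota$, $\alpha_e=O(D\iota)$ and $\beta_z=O(B_z\iota)$.

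Each of the $SA$ transition sources has $\ell_z=O((D\wedge B)\iota)$ and $\beta_z=O(B\iota)$. Theorem 4 and Lemma 1 then give Theorem 1. Unknown delays add $SA$ sources with $\ell_z\le\beta_z=O((\Delta_{\max}+2)\iota)$. Since $D\wedge B\ge1$, this gives Theorem 2. ∎

## 8 Conclusion

The factor $\sqrt D$ has the same origin in both bounds. In the upper bound, one transition estimate must be accurate for exponentially many action queues. In the lower bound, exponentially many queues form a code large enough to conceal the good arm.

## Appendix A. Proof of Theorem 4

Throughout, $V$ is the estimate in the current episode, $\pi$ is its greedy policy, and $W=V-V^*$. For a move with an unknown source and $N\ge2$, put
$$\zeta=\sqrt{\ell_e/N}\ \le\ \eta=\sqrt{\beta_z/N}.$$

### A.1 High-probability Events

**Lemma 2.** *Let $p,q$ be distributions with $\|\sqrt p-\sqrt q\|_2\le\eta$, and let $f$ take values in $[0,H]$. Then*
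$$\sigma_q(f)\le\sigma_p(f)+H\eta,\qquad|(q-p)f|\le2\eta\,\sigma_p(f)+H\eta^2.$$

*Proof.* Let $\bar f=f-pf$, so that $|\bar f|\le H$ and $\|\bar f\sqrt p\|_2=\sigma_p(f)$. The triangle inequality gives $\sigma_q(f)\le\|\bar f\sqrt q\|_2\le\sigma_p(f)+H\eta$. For the second claim, apply Cauchy–Schwarz to $(q-p)f=\langle\sqrt q-\sqrt p,\ \bar f\sqrt q+\bar f\sqrt p\rangle$. ∎

Let $\mathcal E$ be the event that, for every move with an unknown source and every sample size $N\in[2:KH]$,
$$\|\sqrt{\hat p}-\sqrt p\|_2\le\eta,\qquad|(\hat p-p)V^*|\le2\zeta\hat\sigma(V^*)+5H\zeta^2.\tag{4}$$
By Lemma 9, condition (3) and a union bound, the first inequality fails somewhere with probability at most $\delta/4$. For moves with $\ell_e=\beta_z$, the first inequality implies the second, by Lemma 2 applied to the pair $(\hat p,p)$. For moves with $\ell_e=\alpha_e$, Lemma 8 and (3) bound the total failure probability of the second by $\delta/4$. Hence $\mathbb P(\mathcal E)\ge1-\delta/2$.

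### A.2 Optimism

**Lemma 3.** *On $\mathcal E$, we have $0\le W\le H$ at every node.*

*Proof.* The upper bound is immediate. For the lower bound, we show by backward induction that $Q(e)\ge r_e+pV^*$. The right side is at most $H$, so only moves with an unknown source and $N\ge2$ need an argument.

At the successors of such a move we have $0\le W\le H$, so $\hat\sigma(W)^2\le H\hat pW$. By AM–GM, $2\zeta\hat\sigma(W)\le\hat pW+H\zeta^2$. Now (4) and $\hat\sigma(V^*)\le\hat\sigma(V)+\hat\sigma(W)$ give
$$pV^*\le\hat pV^*+2\zeta\hat\sigma(V)+2\zeta\hat\sigma(W)+5H\zeta^2\le\hat pV+2\zeta\hat\sigma(V)+6H\zeta^2.$$
The claim follows from (2). ∎

### A.3 Bounding Cumulative Regret

Let $C=c_1+c_2+8$ and
$$\lambda=\sqrt{\frac LK\sum_{z\in\mathcal Z}\ell_z},\qquad\gamma_z=4C^2\Big(\frac{\ell_z}\lambda+\beta_z\Big).$$
Condition (3) implies $\beta_z\ge\log(4/\delta)$, so $\gamma_z\ge2$. Define the *charge* of a move as $\psi_e=\gamma_z/(N+1)$ if its source $z$ is unknown, and as $\psi_e=0$ otherwise.

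**Lemma 4.** *On $\mathcal E$, every move satisfies*
$$\xi_e:=(Q(e)-r_e-pV)^+\le\frac\lambda H\sigma(V^*)^2+\frac1{4H}\sigma(W)^2+H\psi_e.$$

*Proof.* For a known source, $\xi_e=0$. If $N\le1$, then $\xi_e\le H\le H\psi_e$. Otherwise (2) gives
$$\xi_e\le|(\hat p-p)V^*|+|(\hat p-p)W|+c_1\zeta\hat\sigma(V)+c_2H\zeta^2.$$
By (4), Lemma 2 and $\zeta\le\eta$,
$$|(\hat p-p)V^*|\le2\zeta\sigma(V^*)+7H\eta^2,\qquad|(\hat p-p)W|\le2\eta\sigma(W)+H\eta^2,$$
and $\hat\sigma(V)\le\sigma(V^*)+\sigma(W)+H\eta$. Substituting these bounds and applying AM–GM twice,
$$\xi_e\le C\big(\zeta\sigma(V^*)+\eta\sigma(W)+H\eta^2\big)\le\frac\lambda H\sigma(V^*)^2+\frac{\sigma(W)^2}{4H}+2C^2H\Big(\frac{\zeta^2}\lambda+\eta^2\Big).$$
The last term equals $H\gamma_z/(2N)$, which is at most $H\psi_e$. ∎

Let $Y_k$ be the total charge of the moves played in episode $k$, capped at $1$. Let $\mathbb E_k$ denote expectation given the earlier episodes and the initial node $x^k$.

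**Lemma 5.** *On $\mathcal E$, the regret of episode $k$ is at most $2\lambda H+4H\,\mathbb E_kY_k$.*

*Proof.* Consider the potential
$$\Phi=V-V^\pi+\frac{W^2}{2H}+\frac{2\lambda}H\big((H-V^*)^2-H^2\big).$$
It vanishes at terminal nodes, and Lemma 3 gives $V^*-V^\pi-2\lambda H\le\Phi\le2H$. It suffices to prove $\Phi(x^k)\le4H\,\mathbb E_kY_k$.

Let $e$ be the greedy move at a node $x$. Since $V^*(x)\ge r_e+pV^*$, we have $W(x)-pW\le\xi_e$ and $0\le H-V^*(x)\le H-pV^*$. Using $p(f^2)=(pf)^2+\sigma(f)^2$, we obtain
$$\begin{aligned}
(V-V^\pi)(x)-p(V-V^\pi)&\le\xi_e,\\
W(x)^2-p(W^2)&\le2H\xi_e-\sigma(W)^2,\\
(H-V^*(x))^2-p\big((H-V^*)^2\big)&\le-\sigma(V^*)^2.
\end{aligned}$$
Add these with the weights in $\Phi$ and apply Lemma 4. The variances cancel:
$$\Phi(x)-p\Phi\le2\xi_e-\frac{\sigma(W)^2}{2H}-\frac{2\lambda}H\sigma(V^*)^2\le2H\psi_e.\tag{5}$$

Inequality (5) holds at every node and depends only on data from earlier episodes. Fix those data and run $\pi$. Stop at the first node whose move would raise the total charge above $1$, or at the terminal node if this never happens.

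The charge paid before stopping is at most $Y_k$. At the stopping node, either $\Phi=0$ or $Y_k=1$, so $\Phi\le2HY_k$ there. Summing (5) up to the stopping time and taking expectations gives $\Phi(x^k)\le4H\,\mathbb E_kY_k$. ∎

*Proof of Theorem 4.* Since $\exp(-y)\le1-y/2$ on $[0,1]$, we have $\mathbb E_k\exp(\frac12\mathbb E_kY_k-Y_k)\le1$. Multiply over $k$ and apply Markov's inequality. With probability at least $1-\delta/2$,
$$\sum_k\mathbb E_kY_k\le2\sum_kY_k+2\log(2/\delta).$$
Next, $\gamma_z\ge1$ and $1\wedge y\le2\log(1+y)$ for $y\ge0$. Therefore
$$Y_k\le\sum_{z\in\mathcal Z}\gamma_z\Big(1\wedge\frac{N_{k+1}(z)-N_k(z)}{N_k(z)+1}\Big)\le2\sum_{z\in\mathcal Z}\gamma_z\log\frac{N_{k+1}(z)+1}{N_k(z)+1}.$$
This telescopes to $\sum_kY_k\le2L\sum_z\gamma_z$. By Lemma 5, with probability at least $1-\delta$,
$$\mathrm{Reg}(K)\le2\lambda HK+64C^2HL\sum_{z\in\mathcal Z}\Big(\frac{\ell_z}\lambda+\beta_z\Big)+8H\log(2/\delta).$$
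Substitute the value of $\lambda$ and use $\beta_z\ge\log(4/\delta)$. ∎

## Appendix B. Application to MVP-Delayed

This appendix is needed only to transfer Theorems 1 and 2 to Lee and Jamieson's algorithm. As in their paper, take $1\le\Delta_{\max}\le D\le H$.

**The augmented MDP.** Their nodes are $(s,q,j,h)$, where $h$ is clock time and $j\in[-1:\Delta_{\max}]\cup\{\mathtt{tran}\}$. An episode starts at $(s_1,\emptyset,0,1)$, and only nodes with $|q|\le h-1$ matter. Let coin $(s,a,j)$ show heads with probability $\mathbb P(\Delta=j\mid\Delta\ge j)$ under $P_{\rm delay}(s,a)$, defined arbitrarily if the condition has probability zero.

- For $j\ge0$, the agent appends an action to $q$, obtaining $q'$, and tosses coin $(s,q'_1,j)$. Heads leads to $(s,q',\mathtt{tran},h+1)$ and tails to $(s,q',j+1,h+1)$. Heads is forced if $|q'|=D+1$, $j=\Delta_{\max}$ or $h=H$.
- For $j=\mathtt{tran}$, it collects $r(s,q_1)$, draws $s'\sim P(s,q_1)$ and moves to $(s',(q_2,q_3,\dots),-1,h)$.
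- For $j=-1$ and $q\ne\emptyset$, it tosses coin $(s,q_1,-1)$. Heads, which is forced if $h=H+1$, sets $j=\mathtt{tran}$. Tails sets $j=0$. If $q=\emptyset$, it sets $j=0$, or stops if $h=H+1$.

One boundary case needs a correction. When the agent acts with an empty queue, both $\Delta=-1$ and $\Delta=0$ produce zero delay. That move must use a separate coin with heads probability $\mathbb P(\Delta\le0)$. The published pseudocode uses coin $(s,a,0)$ there, which agrees with it when $\Delta=-1$ has probability zero.

With this correction, the coins reveal $\Delta$ one comparison at a time, and the actions along a run of tails form a plan. The values are therefore those of Section 4.1.

**Checking Definition 1.** The MDP is acyclic, and a path from $(s,q,j,h)$ collects at most $|q|+H-h+1\le H$. The sources are the kernels $P(s,a)$ and the coins, which have $B_z=2$. Forced moves have known sources.

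The samples of coin $(s,a,j)$ come from the recorded draws with $\Delta\ge j$, and those of the extra coin come from all recorded draws at $(s,a)$. Each coin's samples form an i.i.d. sequence and include every toss of that coin.

**Checking (3).** For a move with queue length $i$, counted after appending, MVP-Delayed uses (2) with $c_1=20/3$, $c_2=400/9$ and the confidence parameter
$$\Big(i\log A+\log\frac{2(i+1)^2}\rho\Big)\wedge\Big(B_z\log\frac{B_z}\rho\Big),\qquad\rho=\frac\delta{32H\Delta_{\max}SAK}.$$
Take $\alpha_e$ and $\beta_z$ to be four times the two bracketed terms, and take $c_1=10/3$ and $c_2=100/9$. This leaves the algorithm unchanged.

At most $8SA^i\Delta_{\max}H$ moves with an unknown source have queue length $i$. The first sum in (3) is thus at most $16S\Delta_{\max}H\rho^4\le\rho$. There are at most $SA(\Delta_{\max}+4)\le1/\rho$ unknown sources, and $1+KH\le1/\rho$. The second sum is thus at most $\rho^2$. Both conditions in (3) hold.

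The $SA$ transition sources have $\ell_z=O((D\wedge B)\iota)$ and $\beta_z=O(B\iota)$. When delays are unknown, the $O(\Delta_{\max}SA)$ coins each have $\ell_z\le\beta_z=O(\iota)$. Theorem 4 gives the bounds of Theorems 1 and 2. ∎

## Appendix C. Proof of Theorem 3

### C.1 Hard Structure: A Linear Encoder

Let $m=\lfloor\tilde D/32\rfloor\ge12$, and fix signs $g_{l,t}\in\{\pm1\}$ for $l\in[16]$ and $t\in[2m]$. The encoder has states $(l,t,y)$, where $l$ names a chain, $t$ is a timer and $y\in\{\pm1\}$ is a register. Label the actions $0,\dots,A-1$. Action $a$ causes the transition
$$(l,t,y)\longrightarrow(l,\ t-1,\ y\,g_{l,t}^{\,a}),$$
so only its parity matters. All states $(l,0,+1)$ are identified with one absorbing *success* state, which pays $1$ per step. All states $(l,0,-1)$ are identified with an absorbing *failure* state. No state other than success pays a reward.

The entry positions are $I=[16]\times[m+1:2m]$, and we write $d=|I|=16m$. For a word $\mathbf a\in\{0,1\}^{2m}$, define the codeword $u(\mathbf a)\in\{\pm1\}^I$ by
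$$u_{(l,t)}(\mathbf a)=\prod_{\tau=1}^tg_{l,\,t+1-\tau}^{\,a_\tau}.$$
Playing $\mathbf a$ from $(i,y)$ with $i\in I$ succeeds exactly when $y=u_i(\mathbf a)$. The code is linear: with products taken coordinatewise,
$$u(\mathbf a)\,u(\mathbf a')=u(\mathbf a\oplus\mathbf a').\tag{6}$$

For $\varepsilon\in(0,1]$ and $\theta\in\{\pm1\}^I$, define the entry distribution
$$p_\theta(i,y)=\frac{1+\varepsilon\theta_iy}{2d}.$$
Fix a shift $v\in\{\pm1\}^I$ and let $\mathbf a$ be uniform. The *good prior* is the law of $\theta=u(\mathbf a)$. The *bad prior* is the law of $\theta=v\,u(\mathbf a)$.

**Lemma 6.** *If $n\varepsilon^2\le m/2$, there exist $g$ and $v$ with the following properties.*

1. *Every vector in the support of the bad prior differs from every codeword in at least $d/4$ coordinates.*
2. *Draw $\theta$ from a prior and then draw $n$ independent samples from $p_\theta$. The laws of these samples under the two priors have total variation distance at most $1/4$.*

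*Proof.* Choose all entries of $g$ and $v$ independently and uniformly.

By (6), property 1 holds if $\langle v,u(\mathbf a)\rangle\le d/2$ for every $\mathbf a$. By Lemma 10 and a union bound, it fails with probability at most $4^m\exp(-2m)<0.01$.

For property 2, we first show that $u(\mathbf a)$ is uniform over the choice of $g$ whenever $(a_1,\dots,a_m)\neq0$. Let $\tau\le m$ be the first index with $a_\tau=1$, and read each chain's coordinates in increasing order of $t$. Coordinate $(l,t)$ contains the factor $g_{l,t+1-\tau}$, which occurs in no earlier coordinate. Each coordinate is therefore uniform given the earlier ones.

Now work in $L^2$ of the uniform law on $n$-tuples of samples, and let $f_\theta$ be the density of $p_\theta^{\otimes n}$. By independence,
$$\langle f_\theta,f_{\theta'}\rangle=\kappa(\theta\theta'),\qquad\kappa(\theta):=\Big(1+\frac{\varepsilon^2}d\sum_i\theta_i\Big)^n\in[0,\exp(m/2)].$$
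Let $F_{\rm good}$ and $F_{\rm bad}$ be the two mixture densities. Expanding the square and using (6),
$$\|F_{\rm good}-F_{\rm bad}\|_2^2=2\,\mathbb E_{\mathbf a}\big[\kappa(u(\mathbf a))-\kappa(v\,u(\mathbf a))\big].$$
Average over $g$ and $v$. If $(a_1,\dots,a_m)\ne0$, both arguments of $\kappa$ are uniform and the two terms cancel. The remaining words have probability $2^{-m}$, so the average is at most $2\cdot2^{-m}\exp(m/2)$.

By Markov's inequality, the squared norm exceeds $1/4$ with probability at most $8\cdot2^{-m}\exp(m/2)<0.8$. Otherwise the total variation distance is at most $\frac12\|F_{\rm good}-F_{\rm bad}\|_2\le\frac14$. Both properties thus hold together with positive probability. ∎

### C.2 Construction of Hard Instances

Let $\Lambda=\lfloor S/6\rfloor$ and $h_0=\lceil\log_A\Lambda\rceil$. Every episode starts at the root of the prefix tree of the $h_0$-digit base-$A$ expansions of $0,\dots,\Lambda-1$. Actions append digits, and an action that leaves the tree before reaching a leaf leads to failure.

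Call each leaf-action pair an *arm*. The number of arms is $J=A\Lambda\in[SA/7,SA/6]$. Arm $j$ enters the encoder according to $p_{\theta^j}$. Set
$$n=\lceil4K/J\rceil,\qquad\varepsilon=\sqrt{m/(2n)}.$$
Since $K/J\ge\tilde D/4$ and $J\ge10$, we have $m\le n\le5K/J\le K/2$. In particular $\varepsilon\le1$. Take $g$ and $v$ from Lemma 6.

The tree has $\sum_{i=0}^{h_0}\lceil\Lambda/A^i\rceil\le2\Lambda+h_0+1\le3\Lambda\le S/2$ states. The encoder has $64m+2\le S/2$ states. We add unreachable states to make the total exactly $S$. The branching factor is at most $2d=32m\le B$.

Success from entry position $i=(l,t)$ earns a total reward of $R_i=H-h_0-1-t$. Since $h_0+1\le H/4$ and $t\le2m\le H/4$, we have $R_i\ge H/2$.

**Lemma 7.** *Suppose $\theta^j$ is a codeword and all other arms have parameters in the support of the bad prior. Then every deterministic policy that does not use arm $j$ has regret at least $\varepsilon H/8$.*

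*Proof.* The tree is deterministic and $2m\le D$, so the policy chooses its arm and the next $2m$ actions before it sees any random outcome. Let $V^\circ=\frac{1+\varepsilon}{2d}\sum_iR_i$. Playing the word $\mathbf a$ after an arm with parameter $\theta$ has value
$$\sum_iR_i\,p_\theta(i,u_i(\mathbf a))=V^\circ-\frac\varepsilon d\sum_{i:\,\theta_i\ne u_i(\mathbf a)}R_i.$$
Arm $j$ attains $V^\circ$. Every other arm loses at least $\frac\varepsilon d\cdot\frac d4\cdot\frac H2=\varepsilon H/8$, by Lemma 6. Using no arm loses $V^\circ\ge H/4$. ∎

### C.3 Proof of Theorem 3

Treat all randomization of the algorithm as a seed drawn in advance. Under $\mathbb P_0$, draw every $\theta^j$ independently from the bad prior. Let $T_j$ count the episodes that use arm $j$. Some arm has $\mathbb E_0T_j\le K/J$, and for this arm Markov's inequality gives $\mathbb P_0(T_j\le n)\ge3/4$.

Define $\mathbb P_1$ in the same way, except that this arm's parameter is drawn from the good prior. Generate each arm's samples in advance. The algorithm decides to use arm $j$ for the $(n+1)$-st time before it sees the $(n+1)$-st sample. The event $\{T_j\le n\}$ is therefore determined by the seed, the samples of the other arms and the first $n$ samples of arm $j$.

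These three objects are independent, and only the last has a different law under $\mathbb P_1$. Lemma 6 gives $\mathbb P_1(T_j\le n)\ge1/2$. By Lemma 7 and $n\le K/2$,
$$\mathbb E_1\,\mathrm{Reg}(K)\ge\frac12\cdot\frac K2\cdot\frac{\varepsilon H}8.$$
Finally, $m\ge\tilde D/64$ and $J\ge SA/7$, so
$$\varepsilon^2\ge\frac{mJ}{10K}\ge\frac{\tilde DSA}{4480K}.$$
The expected regret under $\mathbb P_1$ is thus at least $H\sqrt{\tilde DSAK}/2200$. Some fixed choice of the arm parameters has expected regret at least this average. ∎

## Appendix D. Auxiliary Lemmas

In Lemmas 8 and 9, $\hat p$ is the empirical law of $N$ independent samples from $p$.

**Lemma 8** (Maurer and Pontil, 2009, Theorem 4). *Let $N\ge2$ and $\alpha>0$, and let $f$ be a fixed function with values in $[0,H]$. With probability at least $1-4\exp(-\alpha)$,*
$$|(\hat p-p)f|\le\sigma_{\hat p}(f)\sqrt{\frac{2\alpha}{N-1}}+\frac{7H\alpha}{3(N-1)}\le2\sigma_{\hat p}(f)\sqrt{\frac\alpha N}+\frac{5H\alpha}N.$$

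**Lemma 9** (Cover and Thomas, 2006, Theorem 11.2.1; Tsybakov, 2009, Lemma 2.4). *Let $p$ have support size at most $b$, and let $\beta>0$. With probability at least $1-(N+1)^b\exp(-\beta)$,*
$$\|\sqrt{\hat p}-\sqrt p\|_2^2\le\mathrm{KL}(\hat p\,\|\,p)\le\beta/N.$$

**Lemma 10** (Hoeffding, 1963). *A sum of $d$ independent uniform signs exceeds $t\ge0$ with probability at most $\exp(-t^2/(2d))$.*
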